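\documentclass[10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\St}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ric}{\mathrm{Ric}_{\mathcal F}}
\newcommand{\Ho}{\mathcal H^1(M;\mathcal F)}
\newcommand{\fc}{\trianglelefteq}
\DeclareMathOperator{\crs}{cr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sk}{sk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{auxlemma}{Lemma}
\renewcommand{\theauxlemma}{\Alph{auxlemma}}
\numberwithin{equation}{section}

\title{Sharp Bochner Theorems for Cellular Sheaves\\ in Every Dimension}
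\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guadagnuolo, Borgi, Thanou and Li\`o proved that a cellular sheaf with
$d$-dimensional stalks, invertible restriction maps and nonnegative Forman
curvature on a combinatorial $n$-manifold has first cohomology of dimension
at most $nd$, provided $n\leq3$.
We show that on a simplicial complex the bound is $d$, in every dimension and
with no manifold hypothesis.
This is a case of a sharp bound for all quasiconvex complexes, which depends
only on how their quadrilaterals meet.
For manifolds we deduce the bound $nd$ for all $n$, under a local condition
that is empty when $n\leq3$, and we prove that above $(n-1)d$ the universal
cover has the $2$-skeleton of the cubical lattice.
The local condition cannot be relaxed by one dimension.
In particular, for every $n\geq4$ there are cubical $n$-manifolds with zero
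Forman curvature and arbitrarily large first Betti number.
\end{abstract}

\section{Introduction}

A cellular sheaf spreads linear algebra over a cell complex, and its
cohomology is computed by the kernel of a Hodge
Laplacian~\cite{HG}.
On a closed Riemannian $n$-manifold, curvature controls such a kernel: by
Bochner's theorem, nonnegative Ricci curvature implies $b_1\leq n$, with
equality only for flat tori.
Forman~\cite{Forman} defined a Ricci curvature for quasiconvex cell complexes
and recovered $b_1\leq n$ on combinatorial manifolds of dimension $n\leq3$.
Guadagnuolo, Borgi, Thanou and Li\`o~\cite{GBTL} recently extended both the
curvature and the theorem to sheaves $\F$ with $d$-dimensional stalks and
invertible restriction maps.
Under $\Ric\succeq0$ they prove $\dim\Ho\leq nd$ for $n\leq3$.
For larger $n$ they obtain $d\cdot D(M)$, where Forman's local homological
dimension $D(M)$ is not bounded in terms of $n$.
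This leaves three questions: which feature of the complex controls the
cohomology, whether $nd$ persists for $n\geq4$, and what happens near
equality.

We answer the first with the \emph{cross number} $\crs(M)$.
It is the largest $r$ for which some vertex has $r$ pairs of edges such that
any two edges from different pairs span a quadrilateral, as at a vertex of
$\Z^r$.
We prove $\dim\Ho\leq d\cdot\crs(M)$ on every finite connected quasiconvex
complex (Theorem~\ref{thm:cross}).
A simplicial complex has no quadrilaterals, so there
\[
  \dim\Ho\leq d
\]
in every dimension.
For triangulated manifolds this removes both the factor $n$ and the
restriction $n\leq3$, and the value $d$ is attained in each dimension
$n\geq3$.

The second question has an exact \emph{threshold}.
Call a complex $k$-filled if, for $j\leq k$, any $j$ edges at a vertex that
pairwise span quadrilaterals form a corner of a $j$-cell.
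Every complex is $2$-filled.
We prove that $\dim\Ho\leq nd$ on $(\lfloor n/2\rfloor+1)$-filled
$n$-manifolds (Theorem~\ref{thm:manifold}), which for $n\leq3$ is the theorem
of~\cite{GBTL}.
On the other hand, for every $n\geq4$ there are $\lfloor n/2\rfloor$-filled
$n$-manifolds with zero curvature and unbounded cohomology
(Theorem~\ref{thm:counter}).
The sheaf in these examples is constant, so Forman's original inequality also
fails in every dimension $n\geq4$.

The third question is answered by a \emph{rigidity} theorem.
Under the hypotheses that give the bound $nd$, as soon as $\dim\Ho>(n-1)d$ the
universal cover has the $2$-skeleton of the standard cubulation of $\R^n$
(Theorem~\ref{thm:rigid}).
For $n\leq3$ no assumption beyond those of~\cite{GBTL} is involved.

The earlier proofs count the degrees of freedom of a harmonic cochain around
one vertex.
Ours works in the universal cover.
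A nonzero harmonic cochain produces a geodesic ray, and a strip of $2$-cells
running along a ray can contain only two triangles based on it, since each
one is a shortcut.
Far along the ray the strip consists of quadrilaterals, and iterating this
observation builds a cross.

\subsection{Related work}

The closest results are those of~\cite{Forman,GBTL}, recalled in
Theorem~\ref{thm:known}.
The only consequence of nonnegative curvature that we use, parallel
propagation (Lemma~\ref{lem:parallel}), comes from these papers.
We do not address the Cheeger inequalities also proved in~\cite{GBTL}.

Jost and M\"unch~\cite{JM} related Forman and Ollivier curvature.
Hehl and M\"unch~\cite{HM} proved that a graph of nonnegative Ollivier
curvature, with $2$-cells attached to suitable cycles, has first Betti number
at most half its minimal degree, and that half the maximal degree is reached
only by discrete tori.
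They too lift harmonic forms to the universal cover.
Their argument concerns real-valued Lipschitz functions, and their bounds are
in terms of the degree.
Ours allow arbitrary holonomy in $GL(d)$, and are independent of the degree on
simplicial complexes and on sufficiently filled manifolds.

Several of our tools are classical.
Extracting flat directions from geodesics in a cover is the theme of the
Cheeger--Gromoll theorem~\cite{CG}.
On a clique complex, the classes generated by parallelism are Gallai's edge
classes~\cite{Gallai}, and our exchange of edges along geodesics is modelled on
the square property of product graphs~\cite{HIK}.
Being $k$-filled is a truncation of Gromov's flag condition~\cite{Gromov}, and
we exploit it through the van Kampen--Flores obstruction, as is done for
skeleta of polytopes in~\cite[Chapter 11]{GrunbaumBook}.
Our counterexamples apply the reflection construction (see~\cite{BBC,Davis}) to
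the spheres of Jockusch~\cite{Jockusch} and of Novik and Zheng~\cite{NZ}.
The simplicial examples are triangulations of K\"uhnel and Lassmann~\cite{KL},
on which we supply the sheaf.

\subsection{Organization of the paper}

Section~\ref{sec:background} gives the definitions and the known bounds.
Section~\ref{sec:cross} proves the bound by the cross number.
Section~\ref{sec:manifolds} treats manifolds and gives the examples showing
sharpness, and Section~\ref{sec:conclusion} lists what remains open.
The proof of rigidity is in Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

\subsection{Quasiconvex complexes and cellular sheaves}

Throughout, $M$ is a finite connected regular CW complex that is
\emph{quasiconvex}: if the closures of two distinct $(p+1)$-cells contain a
common $p$-cell, their intersection is the closure of that cell.
Thus the graph of $M$ is simple, and two distinct edges lie on at most one
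$2$-cell.
Triangles and quadrilaterals always mean $2$-cells with three and four sides.
Two edges with a common vertex \emph{span} a $2$-cell if both lie on it.
Two distinct edges are \emph{parallel} if they share a vertex or a $2$-cell,
but not both.

The \emph{link} of a vertex $v$ is the order complex of the poset of cells
properly containing $v$.
We call $M$ a \emph{combinatorial $n$-manifold}, $n\geq1$, if every link is an
$(n-1)$-sphere.
In our examples the links are PL spheres, so the examples are closed PL
manifolds.

A \emph{cellular sheaf} $\F$ consists of stalks $\F(\sigma)=\R^d$, with the
standard inner product, and linear maps
$\F_{\sigma\fc\tau}:\F(\sigma)\to\F(\tau)$ that depend functorially on the
inclusions $\sigma\fc\tau$ of cells.
As in the Bochner theorem of~\cite{GBTL}, \emph{all restriction maps are
invertible}.
With $\epsilon_{\sigma\tau}$ the incidence numbers, the coboundary is
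$(\delta c)_\tau=\sum_\sigma\epsilon_{\sigma\tau}\F_{\sigma\fc\tau}c_\sigma$.
The Hodge Laplacian $H=\delta\delta^*+\delta^*\delta$ on $1$-cochains has
blocks
\begin{equation}
\label{eq:blocks}
  H_{ee'}=\sum_v\epsilon_{ve}\epsilon_{ve'}\F_{v\fc e}\F_{v\fc e'}^\top
  +\sum_f\epsilon_{ef}\epsilon_{e'f}\F_{e\fc f}^\top\F_{e'\fc f},
\end{equation}
where $v$ runs over the common vertices and $f$ over the common $2$-cells of
$e$ and $e'$.
We write
\[
  \V:=\ker H=\ker\delta\cap\ker\delta^*\cong\Ho .
\]

\subsection{Sheaf Forman curvature}

With $|A|:=\sqrt{AA^\top}$, the curvature of an edge is~\cite{GBTL}
\begin{equation}
  \Ric(e):=H_{ee}-\sum_{e'\neq e}|H_{ee'}| ,
\end{equation}
and $\Ric\succeq0$ means that all these matrices are positive semidefinite.
They do not depend on the orientations of the cells.

\begin{theorem}[\cite{Forman,GBTL}]
\label{thm:known}
Let $M$ be a combinatorial $n$-manifold with $\Ric\succeq0$.
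If $n\leq3$, then $\dim\Ho\leq nd$.
For every $n$, $\dim\Ho\leq d\cdot D(M)$.
\end{theorem}

Here $D(M)=\min_vD(v)$, and $D(v)$ is the number of classes that parallelism
generates among the edges at $v$, lowered by one if some class is a singleton.
We do not use this theorem, only the following ingredient of its proof.

\begin{lemma}[Parallel propagation~\cite{Forman,GBTL}]
\label{lem:parallel}
Let $\Ric\succeq0$ and $c\in\V$.
If $e\neq e'$ and $H_{ee'}=PO$ with $P\succ0$ and $O$ orthogonal, then
$c_e=-Oc_{e'}$.
This applies in particular to every pair of parallel edges.
\end{lemma}
\begin{proof}
For each unordered pair of edges choose a polar decomposition
$H_{ee'}=P_{ee'}O_{ee'}$, so that $|H_{ee'}|=P_{ee'}$ and
$|H_{e'e}|=O_{ee'}^\top P_{ee'}O_{ee'}$.
Then
\[
  0=c^\top Hc=\sum_ec_e^\top\Ric(e)c_e
  +\sum_{\{e,e'\}}(c_e+O_{ee'}c_{e'})^\top P_{ee'}(c_e+O_{ee'}c_{e'}).
\]
All terms are nonnegative, so all vanish.
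For parallel edges, \eqref{eq:blocks} has exactly one term, which is
invertible.
\end{proof}

\section{A Bochner Theorem for Quasiconvex Complexes}
\label{sec:cross}

\begin{definition}[Cross number]
A \emph{cross of order $r$} at a vertex $v$ is a family of $r$ disjoint
two-element sets of edges at $v$, such that any two edges from different sets
span a quadrilateral.
The \emph{cross number} $\crs(M)$ is the largest order of a cross in $M$.
\end{definition}

\begin{theorem}[Bochner theorem by crosses]
\label{thm:cross}
Let $\Ric\succeq0$, and put $b:=\lceil\dim\Ho/d\rceil$.
\begin{enumerate}
\item[(a)] Some vertex carries a cross of order $b$; that is,
  $\dim\Ho\leq d\cdot\crs(M)$.
\item[(b)] Every vertex lies on at least $\binom b2$ quadrilaterals.
\item[(c)] If $d=1$, every vertex carries a cross of order $b$.
\end{enumerate}
\end{theorem}

The constant sheaf on a cubical $r$-torus has zero curvature and cohomology of
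dimension $rd$, and the torus has cross number $r$.
So (a) is sharp for all $r$ and $d$.
Part (b) gives the following at once.

\begin{corollary}[Simplicial Bochner theorem]
\label{cor:simplicial}
If $M$ is a simplicial complex and $\Ric\succeq0$, then $\dim\Ho\leq d$.
The same holds on any quasiconvex complex with a vertex that lies on no
quadrilateral.
\end{corollary}

The rest of this section proves Theorem~\ref{thm:cross}, and assumes
$\Ric\succeq0$.
Let $X$ be the universal cover of $M$, with vertex set $X_0$ and deck group
$\Gamma$.
Closed cells lift homeomorphically.
Hence the graph of $X$ is simple and locally finite, two edges of $X$ lie on at
most one $2$-cell, and two edges at a vertex span a $2$-cell exactly when their
images do.
Distances and geodesics refer to this graph, with edges of length one.
For an edge $e$ of $X$, $c_e$ denotes the value of $c$ on its image.

\subsection{Types and potentials}

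\begin{definition}[Type]
The \emph{type} of an edge $e$ is the subspace $K_e:=\{c\in\V:c_e=0\}$.
\end{definition}

There are finitely many types, each of codimension at most $d$ in $\V$, and
$\Gamma$ preserves the type of every edge.

\begin{lemma}
\label{lem:cells}
Opposite sides of a quadrilateral have the same type.
Two edges of different types with a common vertex span a triangle or a
quadrilateral.
\end{lemma}
\begin{proof}
Parallel edges have the same type by Lemma~\ref{lem:parallel}.
Nonconsecutive sides of a $2$-cell are parallel, which gives the first claim.
The two edges in the second claim are not parallel, so they span a $2$-cell.
The complement of a cycle of length at least five is connected, so all sides of
a $2$-cell with at least five sides have the same type.
\end{proof}

\begin{lemma}[Potential]
\label{lem:potential}
Fix $o\in X_0$.
For every $c\in\V$ there is a map $h_c:X_0\to\R^d$ such that:
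\begin{enumerate}
\item[(a)] for every edge $xy$, $h_c(x)=h_c(y)$ if and only if $c_{xy}=0$;
\item[(b)] if $c\neq0$, then $h_c$ has infinite image, and
$\Gamma_c:=\{\gamma\in\Gamma:h_c(\gamma o)=h_c(o)\}$ is a subgroup of infinite
index.
\end{enumerate}
In particular, if $c$ vanishes on two sides of a triangle, it vanishes on the
third.
\end{lemma}
\begin{proof}
For an edge $e$ of $M$ oriented from $u$ to $w$, the equation
\begin{equation}
\label{eq:transport}
  \F_{w\fc e}s_w-\F_{u\fc e}s_u=c_e
\end{equation}
defines an affine bijection $s_u\mapsto s_w$, which sends $0$ to $0$ exactly
when $c_e=0$.
Let $A_\pi$ be the composite of these bijections and their inverses along a
walk $\pi$.
If $e$ lies on a $2$-cell $f$, then \eqref{eq:transport} is equivalent to
$\F_{w\fc f}s_w-\F_{u\fc f}s_u=\F_{e\fc f}c_e$.
Summing around $f$ and using $\delta c=0$ shows that $A_{\partial f}$ is the
identity.
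So $A_\pi$ depends only on the homotopy class of $\pi$ relative to its
endpoints.

Set $h_c(x):=A_\pi^{-1}(0)$, where $\pi$ is the image of a walk from $o$ to
$x$.
Then (a) holds.
The maps $A_\pi^{-1}$ of closed walks define an affine action of $\Gamma$ on
the stalk below $o$, with $h_c(\gamma o)=\gamma\cdot0$, and $\Gamma_c$ is the
stabilizer of $0$.
If the orbit of $0$ is finite, its barycentre is a fixed point.
Transporting it to all vertices of $M$ gives a $0$-cochain $s$ with
$\delta s=c$, and then $\|c\|^2=\langle s,\delta^*c\rangle=0$.
This proves (b).
\end{proof}

\subsection{Geodesics}

\begin{lemma}[Exchange]
\label{lem:exchange}
Every permutation of the sequence of types along a finite geodesic is the
sequence of types of a geodesic with the same endpoints.
\end{lemma}
\begin{proof}
Let $xy$ and $yz$ be consecutive edges of different types.
Since $\dist(x,z)=2$, they do not span a triangle.
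By Lemma~\ref{lem:cells} they span a quadrilateral $xyzy'$, and replacing $y$
by $y'$ exchanges the two types.
\end{proof}

\begin{lemma}[Rays]
\label{lem:ray}
Let $0\neq c\in\V$.
Every vertex $x$ of $X$ is the origin of a geodesic ray whose edges all have
the same type $K$, with $c\notin K$.
\end{lemma}
\begin{proof}
Let $T$ be the number of types and let $N\geq1$.
By Lemma~\ref{lem:potential} there is a vertex $y$ such that $h_c$ does not
take the value $h_c(y)$ on the ball of radius $NT$ about $x$.
Choose a geodesic from $x$ to $y$ on which the edges with $c_e\neq0$ come
first.
At the end of this initial part $h_c$ already equals $h_c(y)$, so the part has
more than $NT$ edges.
Hence some type not containing $c$ occurs more than $N$ times, and we can move
its edges to the front.
One type serves for infinitely many $N$, and K\"onig's lemma gives the ray.
\end{proof}

\begin{lemma}[Neighbouring walks]
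\label{lem:tail}
Let $(p_t)_{t\geq0}$ be a geodesic ray, and let the vertices $z_t$ satisfy
$\dist(z_t,p_t)\leq1$ and $\dist(z_t,z_{t+1})\leq1$ for all $t$.
Then some tail of $(z_t)$ is a geodesic ray.
\end{lemma}
\begin{proof}
The integer $t-\dist(z_0,z_t)$ is nondecreasing in $t$ and at most $2$, so it
is constant from some $t_0$ on.
For $t_0\leq s\leq t$ we get
$\dist(z_s,z_t)\geq\dist(z_0,z_t)-\dist(z_0,z_s)=t-s$.
\end{proof}

\subsection{Sliding and stable edges}

Let $pp'$ and $pz$ be edges of different types.
The \emph{slide} of $pz$ along $pp'$ is the side $p'z'\neq p'p$ at $p'$ of the
$2$-cell they span.
If the cell is a triangle, then $z'=z$.
If it is a quadrilateral, then $zz'$ is an edge of the same type as $pp'$.

Given a subspace $W\subseteq\V$, call an edge $e$ \emph{$W$-null} if
$W\subseteq K_e$, and \emph{$W$-visible} otherwise.

\begin{lemma}[Sliding]
\label{lem:slide}
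Sliding along a $W$-null edge $pp'$ is a bijection from the $W$-visible edges
at $p$ to the $W$-visible edges at $p'$.
\end{lemma}
\begin{proof}
A null edge and a visible edge have different types, so the slide is defined.
In a quadrilateral it keeps its type.
In a triangle it is visible because two null sides force the third to be null.
Sliding back along $p'p$ uses the same $2$-cell and is the inverse map.
\end{proof}

The next lemma is the main step.
It finds null edges that form only quadrilaterals with visible edges, and that
keep this property however far they are carried.

\begin{lemma}[Stable edges]
\label{lem:stable}
For every subspace $W\subseteq\V$ there is a set $\St_W$ of $W$-null edges of
$X$ such that:
\begin{enumerate}
\item[(a)] an edge $s\in\St_W$ spans a quadrilateral with every $W$-visible
edge that meets it, and the side opposite to $s$ is again in $\St_W$;
\item[(b)] if $xx'$ is $W$-visible, then $x$ and $x'$ lie on the same number of
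edges of $\St_W$ of each type;
\item[(c)] every geodesic ray of $W$-null edges has all but finitely many of
its edges in $\St_W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\St^0$ be the set of all null edges.
Let $\St^{k+1}$ consist of those $s\in\St^k$ which span, with every visible
edge meeting them, a quadrilateral whose side opposite to $s$ is in $\St^k$.
These sets decrease and are $\Gamma$-invariant, and $\Gamma$ has finitely many
orbits of edges.
So they are eventually equal to one set $\St_W$, which satisfies (a).
Passing to the opposite side is then a type-preserving map from the edges of
$\St_W$ at $x$ to those at $x'$, and the same map from $x'$ to $x$ is its
inverse.
This gives (b).

For (c) we show by induction on $k$ that every geodesic ray $(p_t)$ of null
edges has all but finitely many edges in $\St^k$.
This is clear for $k=0$; assume it for $k$.
Slide each visible edge $p_0z_0$ along the ray, obtaining visible edges
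$p_tz_t$.
There are finitely many such sequences, and by Lemma~\ref{lem:slide} they
account for all visible edges at every $p_t$.
By Lemma~\ref{lem:tail}, each $(z_t)$ is eventually a geodesic ray.
In particular $z_t\neq z_{t+1}$ for large $t$, so the $2$-cell used at step $t$
is a quadrilateral $p_tp_{t+1}z_{t+1}z_t$ and the edge $z_tz_{t+1}$ is null.
Apply the inductive hypothesis to $(p_t)$ and to these finitely many rays.
For large $t$, the edge $p_tp_{t+1}$ and all the edges $z_tz_{t+1}$ lie in
$\St^k$, and therefore $p_tp_{t+1}\in\St^{k+1}$.
\end{proof}

\begin{proposition}[A flag of types]
\label{prop:flag}
There are types $K_1,\dots,K_r$, each the common type of the edges of some
geodesic ray, such that the spaces $W_i:=K_1\cap\dots\cap K_i$ satisfy
\[
  \V=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_r=0,
\]
and such that $M$ has a cross of order $r$.
Moreover $\dim\V\leq rd$.
\end{proposition}
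\begin{proof}
We construct $K_1,\dots,K_j$ inductively, together with a vertex $x_j$ that
lies, for each $i\leq j$, on two edges of $\St_{W_i}$ of type $K_i$.
For $j=0$ any vertex will do.

If $W_j\neq0$, choose $0\neq c\in W_j$.
Lemma~\ref{lem:ray} gives a geodesic ray from $x_j$ of a type $K_{j+1}$ not
containing $c$, so $W_{j+1}\subsetneq W_j$.
For $i\leq j$ the edges of this ray are $W_i$-visible, because $c\in W_i$.
By Lemma~\ref{lem:stable}(b), every vertex of the ray still lies on two edges
of $\St_{W_i}$ of type $K_i$.
The edges of the ray are also $W_{j+1}$-null.
By Lemma~\ref{lem:stable}(c), two consecutive ones lie in $\St_{W_{j+1}}$, and
we let $x_{j+1}$ be their common vertex.

The process ends with $W_r=0$, and each step lowers the dimension by at most
$d$.
For $i<j$ an edge of type $K_j$ is $W_i$-visible.
So the $r$ pairs of edges at $x_r$ form a cross by Lemma~\ref{lem:stable}(a),
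and it projects to a cross in $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Part (a) follows from Proposition~\ref{prop:flag}, since $r\geq b$.

(b) We may assume $\V\neq0$.
Let $o$ lie over the given vertex.
For every set $S$ of types with $\bigcap S\neq0$, where
$\bigcap\emptyset=\V$, choose $0\neq c_S\in\bigcap S$.
By Neumann's lemma~\cite{Neumann}, no group is a union of finitely many
subgroups of infinite index.
So some $\gamma\in\Gamma$ lies in none of the subgroups $\Gamma_{c_S}$.
Let $S$ be the set of types on a geodesic from $o$ to $\gamma o$.
If $\bigcap S\neq0$, then $h_{c_S}$ is constant along this geodesic and
$\gamma\in\Gamma_{c_S}$, a contradiction.
Hence $\bigcap S=0$ and $|S|\geq b$.
By Lemma~\ref{lem:exchange}, any two types in $S$ are those of the first two
edges of a geodesic from $o$.
These two edges span a quadrilateral containing $o$, and different pairs of
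types give different quadrilaterals.

(c) Join two edges of $M$ when $H_{ee'}\neq0$.
The matrix $H$ is block diagonal over the components of the resulting graph.
By Lemma~\ref{lem:parallel}, $|c_e|$ is constant on each component for
$c\in\V$, so each block has a kernel of dimension at most one.
Thus $\V$ has a basis $c^1,\dots,c^b$ with disjoint supports.
At any vertex, $c^i$ is nonzero on one edge by Lemma~\ref{lem:ray}, and then on
a second one because $\delta^*c^i=0$.
Two such edges from different supports have different types.
They cannot span a triangle, whose third side would lie in both supports, so
they span a quadrilateral.
\end{proof}

\section{Combinatorial Manifolds}
\label{sec:manifolds}

It remains to compare the cross number with the dimension.
A cross of order $r$ places the graph of the $r$-dimensional cross-polytope in
a link.
For $n\leq3$ this graph alone forces $r\leq n$.
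For larger $n$ a higher skeleton is needed.

\subsection{The bound $nd$ and rigidity}

\begin{definition}[Filled complexes]
A set $A$ of $j$ edges at a vertex $v$ is \emph{filled} by a $j$-cell $\sigma$
if sending each cell $\tau$ with $v\fc\tau\fc\sigma$ to its set of edges at $v$
is a poset isomorphism onto the subsets of $A$.
The complex $M$ is \emph{$k$-filled} if every set of at most $k$ edges at a
vertex that pairwise span quadrilaterals is filled by some cell.
\end{definition}

The model is the set of edges at a corner of a cube.
Every complex is $2$-filled.
Simplicial complexes, and cubical complexes with flag links, are $k$-filled for
all $k$.

We write $\Delta^j$ for the $j$-simplex, $\sk_j$ for the $j$-skeleton and $*$
for the join.
We use a case of Gr\"unbaum's extension~\cite{Grunbaum} of the van
Kampen--Flores theorem to joins: \emph{if $E$ consists of three points and
$m\geq1$, then $E*\sk_{m-1}\Delta^{2m}$ does not embed in $\R^{2m}$.}
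For $m=1$ this is the nonplanarity of $K_{3,3}$.

\begin{lemma}[Obstruction]
\label{lem:obstruction}
Let $M$ be an $(\lfloor n/2\rfloor+1)$-filled combinatorial $n$-manifold.
No vertex $v$ has disjoint sets of edges $E_1,\dots,E_n$, of sizes
$3,2,\dots,2$, such that any two edges from different sets span a
quadrilateral.
\end{lemma}
\begin{proof}
For $n=1$ every vertex has degree two.
Let $n\geq2$ and $m:=\lfloor n/2\rfloor$, and suppose the sets exist.
Every face $A$ of $J:=\sk_m(E_1*\dots*E_n)$ is filled by a cell $\sigma_A$.
This cell is unique, by induction on $|A|$: for $e\in A$, two such cells both
contain $\sigma_{A\setminus\{e\}}$ and the edge $e$ outside it, so they
coincide by quasiconvexity.
Hence $A\mapsto\sigma_A$ is injective and order preserving, and it embeds the
barycentric subdivision of $J$ in the link of $v$, a sphere $S^{n-1}$.

Starring one facet of $\partial\Delta^j$ gives the suspension of
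$\partial\Delta^{j-1}$.
By induction, $E_2*\dots*E_n$ is a subdivision of $\partial\Delta^{n-1}$.
Since $m-1\leq n-2$, it follows that $J$ contains a homeomorphic copy of
$Y:=E_1*\sk_{m-1}\Delta^{n-1}$, so $Y$ embeds in $S^{n-1}$.

If $n=2m+1$, the embedding misses a point because $\dim Y=m<2m$, and $Y$ embeds
in $\R^{2m}$.
If $n=2m$, the cone over $Y$ embeds in $\R^{2m}$, and this cone contains
$E_1*\sk_{m-1}\Delta^{2m}$.
Both cases contradict Gr\"unbaum's theorem.
\end{proof}

\begin{theorem}[Bochner theorem in every dimension]
\label{thm:manifold}
Let $M$ be an $(\lfloor n/2\rfloor+1)$-filled combinatorial $n$-manifold with
$\Ric\succeq0$.
Then $\dim\Ho\leq nd$.
\end{theorem}
\begin{proof}
A cross of order $n+1$ would give the sets of Lemma~\ref{lem:obstruction}, by
adding one edge of the last pair to the first pair.
So $\crs(M)\leq n$, and Theorem~\ref{thm:cross}(a) applies.
\end{proof}

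\begin{theorem}[Rigidity]
\label{thm:rigid}
Under the hypotheses of Theorem~\ref{thm:manifold}, suppose that
$\dim\Ho>(n-1)d$.
Then the $2$-skeleton of the universal cover of $M$ is isomorphic to that of
the standard cubulation of $\R^n$, and $\pi_1(M)$ contains $\Z^n$ with finite
index.
\end{theorem}
The proof is given in Appendix~\ref{sec:proofs}.

\subsection{Failure below the threshold}

Novik and Zheng~\cite[Theorem 3.8]{NZ}, extending Jockusch's
construction~\cite{Jockusch} for $n=4$, proved the following.
\emph{For all $q\geq n\geq4$ there is a simplicial PL $(n-1)$-sphere $\Sigma$
on the vertex set $\{\pm1,\dots,\pm q\}$ such that no face contains a pair
$\{i,-i\}$, and every set of at most $\lfloor n/2\rfloor$ vertices without such
a pair is a face.}

\begin{theorem}[Unbounded cohomology]
\label{thm:counter}
For all $q\geq n\geq4$ there is a connected, quasiconvex,
$\lfloor n/2\rfloor$-filled cubical combinatorial $n$-manifold $M$ on which the
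constant sheaf $\F=\R^d$, with identity restriction maps, satisfies
\[
  \Ric\equiv0,\qquad\dim\Ho=qd .
\]
\end{theorem}
\begin{proof}
Divide the torus $T=(\R/4\Z)^q$ into unit cubes.
In the $i$-th circle, give the interval $[a,a+1]$ the label $(-1)^ai$.
Give each cube of $T$ the set of labels of its interval factors.
At any vertex, the labels identify the cubes containing it with the subsets of
$\{\pm1,\dots,\pm q\}$ that contain no pair $\{i,-i\}$.

Let $M$ be the subcomplex of cubes whose label set is a face of $\Sigma$.
Every link of $M$ is the barycentric subdivision of $\Sigma$, so $M$ is a
combinatorial $n$-manifold.
It is quasiconvex because a nonempty intersection of two cubes of $T$ is a
cube.
It contains every cube of $T$ of dimension at most $\lfloor n/2\rfloor$, and so
it is $\lfloor n/2\rfloor$-filled.
As $n\geq4$, it contains the $2$-skeleton of $T$.
Hence it is connected and $\Ho\cong H^1(T;\R^d)\cong\R^{qd}$.

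An edge $e$ has two vertices and lies on $2(q-1)$ squares, so $H_{ee}=2qI$.
If $e$ and $e'$ span a square, the two terms of \eqref{eq:blocks} cancel.
The edges parallel to $e$ are its two prolongations and the $2(q-1)$ opposite
sides of its squares, and each has $|H_{ee'}|=I$.
Thus $\Ric(e)=0$.
\end{proof}

For $d=1$ the curvature is Forman's unweighted one.
Taking $n=4$ and $q=5$ already gives a closed $4$-manifold with zero Forman
curvature and $b_1=5$.

\subsection{Sharpness of the simplicial bound}

\begin{proposition}
\label{prop:sharp}
For all $n\geq3$ and $d\geq1$ there is a simplicial combinatorial $n$-manifold
$M$ with a sheaf $\F$ such that $\Ric\equiv0$ and $\dim\Ho=d$.
\end{proposition}
\begin{proof}
Put $k:=n+1$ and take $N>3k$.
Following~\cite{KL}, let $M$ have vertex set $\Z/N\Z$ and facets
\[
  \{i,i+1,\dots,i+k\}\setminus\{i+j\},\qquad i\in\Z/N\Z,\quad 0<j<k .
\]
Near each vertex, $M$ agrees with the boundary of a long chain of simplices
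$\{i,\dots,i+k\}\subset\Z$.
Such a chain is a PL ball, as each simplex is attached along one boundary
facet, so $M$ is a combinatorial $n$-manifold.
Since $k-1\geq3$, every triple $\{i,i+a,i+a+b\}$ with $a,b\geq1$ and
$a+b\leq k$ is a triangle of $M$.

Let $g_\sigma$ be the product of the gaps between consecutive vertices of a
simplex $\sigma$.
It equals $1$ on a vertex, $\ell$ on an edge $\{i,i+\ell\}$ with
$1\leq\ell\leq k$, and $ab$ on the triangle above.
Set $\F_{\sigma\fc\tau}:=(g_\sigma/g_\tau)I_d$ and orient all simplices
increasingly.
The sheaf is an orthogonal sum of $d$ copies of the one with $d=1$, so assume
$d=1$.

The cochain $c\equiv1$ is harmonic.
Indeed $\delta c=(a+b-(a+b))/ab=0$ on each triangle, and $\delta^*c=0$ because
each vertex has one incoming and one outgoing edge of each length.
So the rows of $H$ sum to zero.

Let distinct edges $e,e'$ of lengths $\ell\leq\ell'$ meet.
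If the head of one is the tail of the other, the vertex contributes
$-1/(\ell\ell')$ to \eqref{eq:blocks}, and the triangle, if there is one,
contributes $1/(\ell\ell')$.
Otherwise $\ell<\ell'$, the edges span a triangle with gaps $\ell$ and
$\ell'-\ell$, and
\[
  H_{ee'}=\frac1{\ell\ell'}-\frac{\ell'}{\ell(\ell'-\ell)^2}<0 .
\]
All off-diagonal entries are therefore nonpositive, and $\Ric(e)$ is the row
sum, zero.
Since $c\neq0$, Corollary~\ref{cor:simplicial} gives $\dim\Ho=1$.
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

Under nonnegative Forman curvature, first cohomology beyond one stalk's worth
requires quadrilaterals.
This gives the sharp bounds $d$ on simplicial complexes and $d\cdot\crs(M)$ in
general.
On $n$-manifolds the bound $nd$ holds, with rigidity, when corners are filled
up to dimension $\lfloor n/2\rfloor+1$.
For $n\geq4$, no bound in terms of $n$ and $d$ holds when they are filled only
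up to dimension $\lfloor n/2\rfloor$.

We leave two questions open.
The first is whether Theorem~\ref{thm:cross}(c) holds for $d>1$.
Our proof finds a cross at some vertex only, so for $d>1$ we do not claim that
it subsumes the bound $d\cdot D(M)$, which is a minimum over vertices.
The second is whether a triangulated surface can carry a sheaf with
$\Ric\succeq0$ and nonzero first cohomology.
The circle and Proposition~\ref{prop:sharp} provide examples in all other
dimensions.

\appendix
\section{Additional Proofs}
\label{sec:proofs}

\noindent\textbf{Theorem~\ref{thm:rigid} (Rigidity).}
Let $M$ be an $(\lfloor n/2\rfloor+1)$-filled combinatorial $n$-manifold with
$\Ric\succeq0$ and $\dim\Ho>(n-1)d$.
Then the $2$-skeleton of $X$ is isomorphic to that of the standard cubulation
of $\R^n$, and $\Gamma$ contains $\Z^n$ with finite index.

Take the flag $W_0\supsetneq\dots\supsetneq W_r$ of
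Proposition~\ref{prop:flag}.
We have $r\geq n$ by the hypothesis and $r\leq\crs(M)\leq n$, so $r=n$.
The \emph{colour} of an edge is the least $i\in\{0,\dots,n\}$ for which it is
$W_i$-null.
It depends only on the type, and edges of type $K_i$ have colour $i$.
By Lemma~\ref{lem:potential}, the largest colour on a triangle occurs at least
twice.
An \emph{$i$-walk} is an infinite walk along edges of colour $i$, some tail of
which is a geodesic ray.

We show that $i$-walks start everywhere (Lemma~\ref{lem:walks}), that each
colour forms a family of lines (Lemma~\ref{lem:lines}), and that lower colours
cannot reverse such a line (Lemma~\ref{lem:separate}).
Orienting the lines then gives coordinates on $X$.

\begin{auxlemma}[Walks of every colour]
\label{lem:walks}
For $1\leq i\leq n$, every vertex of $X$ is the origin of an $i$-walk.
\end{auxlemma}
\begin{proof}
Some vertex is, by Proposition~\ref{prop:flag}.
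As $X$ is connected, it suffices to treat a neighbour $z_0$ of the origin of an
$i$-walk $(p_t)$.
Slide $p_0z_0$ along the walk, obtaining edges $p_tz_t$, for as long as their
colour differs from $i$.
At each step either $z_{t+1}=z_t$ or $z_tz_{t+1}$ has colour $i$.
If some $p_tz_t$ has colour $i$, take the sequence
$z_0,\dots,z_t,p_t,p_{t+1},\dots$.
Otherwise take $(z_t)$, which has a geodesic tail by Lemma~\ref{lem:tail}.
Deleting consecutive repetitions gives an $i$-walk from $z_0$.
\end{proof}

\begin{auxlemma}[Local structure]
\label{lem:lines}
For $1\leq j\leq n$:
\begin{enumerate}
\item[(i)] every vertex lies on exactly two edges of colour $j$, and these
edges form geodesic lines;
\item[(ii)] an edge of colour $j$ spans a quadrilateral with every edge of
lower colour that meets it.
\end{enumerate}
No edge has colour $0$, and every $2$-cell is a quadrilateral with two
alternating colours.
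\end{auxlemma}
\begin{proof}
We argue by downward induction, assuming (i) and (ii) for all colours above
$j$.
Let $x\in X_0$.
Starting from $x$, for $i=1,\dots,j-1$ in turn, follow an $i$-walk to a vertex
of its geodesic tail that lies between two edges of $\St_{W_i}$.
This is possible by Lemmas~\ref{lem:walks} and~\ref{lem:stable}(c).
Edges of colour above $i$ are $W_i$-visible.
So, by Lemma~\ref{lem:stable}(b), the final vertex $x'$ lies on two edges of
$\St_{W_i}$ of colour $i$ for every $i<j$.

Each of these edges spans quadrilaterals with all edges of higher colour at
$x'$.
For every $i>j$, the two edges of colour $i$ at $x'$ span quadrilaterals with
all edges of lower colour.
Three edges of colour $j$ at $x'$ would therefore contradict
Lemma~\ref{lem:obstruction}.
The walk from $x$ to $x'$ is $W_{j-1}$-null and $W_j$-null.
By Lemma~\ref{lem:slide}, $x$ and $x'$ have equally many edges of colour at
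least $j$, and equally many of colour above $j$.
Hence $x$ also lies on at most two edges of colour $j$.

The components of colour $j$ in $M$ are thus paths, possibly trivial, or
cycles.
Their lifts are infinite by Lemma~\ref{lem:walks}, so they are cycles, and each
lift is a line translated along itself by an element of $\Gamma$.
Such a line contains a geodesic ray, so by periodicity it is geodesic.
This proves (i).
A triangle with one side of colour $j$ and one of lower colour would have two
sides of colour $j$, which (i) forbids.
So (ii) follows from Lemma~\ref{lem:cells}.

By (ii), an edge of colour $0$ could be added to the two edges of colour $1$ at
one of its endpoints, again contradicting Lemma~\ref{lem:obstruction}.
Finally, by (i) the boundary of a $2$-cell is not monochromatic.
It has two consecutive sides of different colours, and the cell is the
quadrilateral they span.
\end{proof}

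\begin{auxlemma}[Separation]
\label{lem:separate}
If $e=xz$ and $e'=xz'$ are distinct edges of colour $j$, then no walk with
colours below $j$ joins $z$ to $z'$.
\end{auxlemma}
\begin{proof}
By Lemma~\ref{lem:lines} the two edges span no $2$-cell, so their images in $M$
are parallel.
We keep the same names for the images, orient both away from $x$, and put
$R:=\F_{x\fc e}$ and $R':=\F_{x\fc e'}$.
Then $H_{ee'}=RR'^\top=PO$ with $P\succ0$ and $O$ orthogonal.
Choose $c\in W_{j-1}$ with $c_e\neq0$.
A walk as in the statement would give $h_c(z)=h_c(z')$.
By \eqref{eq:transport} and the definition of $h_c$, this means
$R^{-1}c_e=R'^{-1}c_{e'}=:s$.
Lemma~\ref{lem:parallel} then yields
\[
  \|s\|^2=c_{e'}^\top(RR'^\top)^{-1}c_e=(Oc_{e'})^\top P^{-1}c_e
  =-c_e^\top P^{-1}c_e<0,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
\emph{Cubes.}
Consider three edges at a vertex $x_0$, of colours $a<b<j$.
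Let $x_0x_1x_2x_3$ be the quadrilateral spanned by the first two, with $x_0x_1$
of colour $a$, and slide the third edge $x_0z_0$ once around it.
Its free end follows a walk $z_0,\dots,z_4$ with colours $a,b,a,b$, and
$z_4=z_0$ by Lemma~\ref{lem:separate}.
Let $z_0z_1z_2y$ be the quadrilateral spanned by $z_1z_0$ and $z_1z_2$.
Both $y$ and $z_3$ are joined to $z_0$ in colour $b$ and to $z_2$ in colour
$a$, so $y=z_3$ by the same lemma.
The six quadrilaterals therefore fit together like the faces of a cube.
Consequently each of the three edges returns to itself when slid around the
quadrilateral spanned by the other two.

\emph{Orientations.}
Fix a colour $j$, and call a \emph{direction} at $x$ one of the two edges of
colour $j$ at $x$.
Transport directions along an edge of another colour by sliding, and along an
edge of colour $j$ by keeping the induced orientation of the line.
Transport around a quadrilateral without colour $j$ is trivial by the previous
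step.
Around a quadrilateral with colour $j$ it is trivial because its two sides of
that colour slide to each other at both ends.
Since $X$ is simply connected, there is a choice of directions invariant under
transport.
Let $t_j(x)$ be the other endpoint of the direction chosen at $x$.

\emph{Coordinates.}
The maps $t_1,\dots,t_n$ are commuting permutations of $X_0$, and the $2$-cells
are exactly the quadrilaterals with vertices $x,\ t_ix,\ t_it_jx,\ t_jx$ for
$i\neq j$.
So $\Z^n$ acts on $X_0$, transitively because $X$ is connected.
The $\Z^n$-valued cochain that assigns the $j$-th basis vector to every edge
from $x$ to $t_jx$ is closed, hence exact, and so the action is free.
This identifies the $2$-skeleton of $X$ with that of the standard cubulation.

The group $\Gamma$ acts on this grid by automorphisms, freely on the vertices
and with finitely many orbits.
Translations have finite index among the automorphisms of the grid.
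Hence the translations in $\Gamma$ form a subgroup of finite index both in
$\Gamma$ and in $\Z^n$, and this subgroup is isomorphic to $\Z^n$.
\end{proof}

\end{document}
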